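# Auditing Surrogate Rewards: Optimal Robust Regret for Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits with $K$ arms, a $d$-dimensional linear reward model for each arm, i.i.d. contexts, and surrogate rewards for unplayed arms, as in large language model (LLM) routing. Good surrogates allow regret far below the bandit rate $\sqrt{KdT}$, but trusting bad ones can cause linear regret. We show that the price of not knowing which kind one has is an additive $\widetilde\Theta(\sqrt{KT})$, with no polynomial dependence on $d$. One polynomial-time algorithm has regret $\widetilde O(\sqrt{KdT})$ when an adaptive adversary chooses the surrogates. The same algorithm has regret $\widetilde O(\sqrt{KdT/(m+1)}+\sqrt{KT})$ when the arms form cliques of size $m+1$ and the surrogates are correct up to noise and unknown offsets. The result follows from a black-box reduction that makes any learner or offline predictor robust, by auditing a random sample of arms. A lower bound matches the trade-off between the two regrets up to logarithms. A second lower bound shows that acceleration and robustness are incompatible if contexts can react to past rewards.

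## 1 Introduction

An LLM router sends each query to one of $K$ models and sees only that model's reward. If each expected reward is linear in a $d$-dimensional embedding, the optimal regret over $T$ queries is $\widetilde\Theta(\sqrt{KdT})$. Learned predictors can cheaply score the models that were not called, so one hopes to do better.

Sridhar, Singh, Mahdavi and Narayanan [1] formalize this hope. With $m$ surrogate rewards per round, they aim to replace $K$ by $K/(m+1)$ while keeping the bandit rate as a worst case. Their analysis assumes that each surrogate has a constant bias and centered noise. Their own diagnostics find context-dependent errors, which they leave to future work. The question behind their paper therefore remains:

> *Can a learner collect the full benefit of good surrogates and still keep the optimal bandit regret when nothing at all is assumed about them?*

Existing theory suggests that it cannot. Let $B$ be the regret with good surrogates and $R$ the worst-case regret. Generic methods for combining two bandit algorithms give a trade-off of the form $BR\approx KdT$, and trade-offs of this form are unavoidable for general policy classes [5, 6]. At $R\approx\sqrt{KdT}$ this leaves no gain.

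We show that the answer is yes. The overhead needed to guarantee worst-case regret $R$ is only $\widetilde\Theta(KT\sqrt d/R)$. At $R\approx\sqrt{KdT}$ this is the regret of a bandit with no contexts.

The idea is to verify a predictor without relearning it. Let $\rho\approx\sqrt{Kd/T}$ be the tolerable regret per round. A quadratic statistic measures the error of one arm at a cost proportional to $\sqrt d$. This is not enough, because a good predictor can have error $\varepsilon$ on every arm with $K\varepsilon\gg\rho$. It does show that a harmful predictor must spread its harm over about $\rho/\varepsilon$ arms. A random sample of $K\varepsilon/\rho$ arms then exposes the harm. Learning one sampled arm from true rewards costs about $d/\rho$, so the sample costs $Kd\varepsilon/\rho^2\approx\varepsilon T$. This matches the regret bound for simply trusting the predictor.

**Contributions.**

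- We give a reduction that caps the regret of any learner at $\widetilde O(\sqrt{KdT})$. If the learner plays and predicts well, the reduction keeps its guarantee up to logarithmic factors and an additive $\widetilde O(\sqrt{KT})$ (Theorem 4.5).
- We deduce a best-of-both-worlds bound for arbitrary surrogates. It also adapts to an unknown amount of context-dependent bias (Corollary 4.6).
- We prove that the overhead is optimal up to logarithms, even when the good surrogates are exact. With reactive contexts, we prove that $BR=\Omega(KdT)$ (Theorem 5.1).

## 2 Related Work

**Side observations and unreliable advice.** Bandits with feedback graphs [2] have been extended to contextual problems [3, 4], with side observations taken to be correct. The closest work is [1], whose setting we adopt but whose theorems we do not use. Without contexts, biased offline data cannot improve on UCB unless a bound on the bias is known [7], and favoring one arm has an unavoidable price [8]. This agrees with our result at $d=1$. Wei, Luo and Agarwal [9] study loss predictors for general policy classes and show that their optimal rate cannot be attained when the prediction error is unknown. To our knowledge, no earlier algorithm obtains the accelerated rate while keeping the bandit rate under arbitrary surrogates.

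**Testing and verification.** That checking can be cheaper than learning is the theme of [10]. Kong and Valiant [11] estimate the fit of a linear model from about $\sqrt d$ labels. Foster, Krishnamurthy and Luo [12] brought such estimators to contextual bandits, with $T^{2/3}$ regret under a covariance condition that [13] removes at a slower rate. Our screening statistic belongs to this family. We also use inverse-gap weights [14], Levin's multiscale sampling (see [15]), and selective sampling that ignores labels [16]. Our base learner adapts phased elimination [17, 18], analyzed with a leave-one-out leverage argument as in [19]. The new ingredient is the two-step audit over sampled arms, which tolerates the errors of a good predictor and loses no power of $K$.

## 3 Problem Setting

Let $K,T\ge2$. In round $t$ the learner sees $x_t\in\mathbb R^d$, plays $i_t\in[K]$ and receives $r_{t,i_t}$. It then sees a surrogate $s_{t,j}$ for each $j$ in the neighborhood $\mathcal N_t(i_t)\ni i_t$ of a directed graph $G_t$. Unless stated otherwise, graphs and surrogates are **arbitrary**. They may be chosen by an adversary who knows the reward model, the algorithm, and everything up to and including round $t$.

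Arm $i$ has mean reward $f_i(x)=x^\top\theta_i$. We put $f^\star=\max_if_i$ and
$$\mathrm{Reg}_T=\sum_{t\le T}\big(f^\star(x_t)-f_{i_t}(x_t)\big).$$

A *predictor* is any measurable map $g:\mathbb R^d\to[0,1]^K$. Its errors are $e_i=f_i-g_i$ and its predicted gaps are $\Gamma_i=\max_jg_j-g_i$. Writing $\mathbb E_x$ for the average over a fresh context, we measure its quality by
$$\mathrm{err}(g)=\inf\Big\{\varepsilon>0:\ \mathbb E_x\max_i\frac{e_i(x)^2}{\Gamma_i(x)+\varepsilon}\le\varepsilon\Big\}.$$
Thus $\mathrm{err}(g)\le(\mathbb E_x\max_ie_i^2)^{1/2}\le1$, and errors on arms predicted to be poor are discounted.

Throughout, $D=d+1$ and $\ell=\lceil40\ln(KdT)\rceil$. The notation $\widetilde O$ hides powers of $\ell$, and $\mathrm{clip}$ is projection onto $[0,1]$. Ties are broken by index.

## 4 The Proposed Algorithms

We first give a learner, TRUST, that believes the surrogates. We then give a wrapper, GUARD, that makes any such learner safe.

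### 4.1 A trusting algorithm with a provable regret bound

TRUST forms estimates from blocks of rounds. Let $z=(x,1)$. For a block, let $O_i$ be the rounds in which $s_{t,i}$ was seen, let $V_i=\sum_{t\in O_i}z_tz_t^\top$, and let $m_i$ be the number of plays of $i$. Define the width and the estimate by
$$w_i(x)^2=\min\{1,\ z^\top V_i^+z+1/m_i\},$$
$$\hat f_i(x)=\mathrm{clip}\Big(z^\top V_i^+\sum_{t\in O_i}z_ts_{t,i}+\frac1{m_i}\sum_{t:i_t=i}(r_{t,i}-s_{t,i})\Big).$$
The quadratic form is read as $\infty$ outside the range of $V_i$, and $1/0=\infty$. When $w_i(x)=1$ we set $\hat f_i(x)=0$ instead. The parameter $\kappa$ below comes from Assumption 4.2.

**Algorithm 1: TRUST$(n)$.** Put
$$\Lambda=\kappa D+K,\quad \sigma=\sqrt{\Lambda/n},\quad P=\lfloor\log_2(1/\sigma)\rfloor,\quad \Delta_p=2^{-p},\quad n_p=\lfloor2^{p-P-1}n/\ell\rfloor.$$

1. If $n<\max\{\Lambda,4\ell^2\}$, play arbitrarily and return $g\equiv0$. Otherwise set $S_0(x)=[K]$.
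2. For each phase $p=0,\dots,P$:
   - Set $U(x)=S_p(x)$ and run $\ell$ blocks of $n_p$ rounds. In each block, play uniformly from $U(x_t)$. After it, shrink $U(x)$ to its $\lceil|U(x)|/2\rceil$ arms of largest width in that block.
   - For $i\in S_p(x)$, take $\hat f_{p,i}(x)$ and $w_{p,i}(x)$ from the block with the smallest $w_i(x)$. Put $W_p(x)=2\sqrt\ell\max_{i\in S_p(x)}w_{p,i}(x)$.
   - Keep in $S_{p+1}(x)$ those arms of $S_p(x)$ whose estimate is within $2W_p(x)+\Delta_p$ of the largest.
3. Play from $S_{P+1}(x_t)$ until round $n$. Return $g_i(x)=\hat f_{p,i}(x)$, where $p\le P$ is the last phase with $i\in S_p(x)$.

These sets are computed only at the contexts that occur. We now state the assumptions. The first is in force throughout Section 4. The second is needed only for the accelerated rate.

**Assumption 4.1 (True rewards).** The pairs $(x_t,r_t)$ are identically distributed, and each is independent of everything before round $t$. We have $\|x_t\|\le1$, $\|\theta_i\|\le T$ and $f_i(x_t)\in[0,1]$. Given $x_t$, each $r_{t,i}-f_i(x_t)$ is centered and 1-sub-Gaussian.

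**Assumption 4.2 (Good surrogates).** The pairs $(x_t,G_t)$ are i.i.d. Given the past and $(x_t,G_t,i_t)$, the observations of round $t$ have a fixed law that depends only on $(x_t,G_t,i_t)$. Under this law each observation is 1-sub-Gaussian about its mean, the reward has mean $f_{i_t}(x_t)$, and $s_{t,j}$ has mean
$$f_j(x_t)+b_j+x_t^\top\zeta_j+\nu_j(x_t),\qquad |x_t^\top\zeta_j|\le\varepsilon_1,\quad|\nu_j(x_t)|\le\varepsilon_2 .$$
There is a fixed partition of the arms into $\chi$ groups, with $\Pr(j\in\mathcal N_t(i)\mid x_t)\ge q$ whenever $i$ and $j$ share a group. Only $\kappa=\chi/q$ is known to the learner.

The offsets $b_j$ are unrestricted, and $\varepsilon_1=\varepsilon_2=0$ gives the bias model of [1]. Fixed cliques of size $m+1$ give $\kappa=K/(m+1)$. Revealing $m$ uniformly random other arms gives $\kappa=(K-1)/m$.

**Theorem 4.3.** Under Assumption 4.2, for $n\le T$, TRUST$(n)$ and its output $g$ satisfy
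$$\mathbb E[\mathrm{Reg}_n+n\,\mathrm{err}(g)]=\widetilde O\big(\sqrt{\Lambda n}+(\varepsilon_1+\varepsilon_2\sqrt\Lambda)\,n\big).$$

All proofs are in the appendix.

**The fallback.** Run TRUST$(T)$ with $\mathcal N_t(i)=\{i\}$, $s_{t,i}=r_{t,i}$ and $\kappa=K$. Assumption 4.2 then follows from Assumption 4.1, with $\varepsilon_1=\varepsilon_2=0$. This *fallback* uses no surrogates and has expected regret $\widetilde O(\sqrt{KdT})$.

### 4.2 An audited method with optimal regret

Fix a predictor $g$ and a tolerance $\rho$, and put $\gamma_i=\Gamma_i+\rho$. The audit checks that the best reward is not much larger than the value $\max_ig_i$ that $g$ promises. It uses only true rewards. Whenever no other action is prescribed, it plays the greedy arm $\arg\max_ig_i(x_t)$. It has two subroutines.

**Screen$(i,\tau)$.** Run $\ell$ batches of $N=\lceil500D/(\rho\tau)\rceil$ rounds. In round $t$, put $a_t=\rho/\gamma_i(x_t)$, draw $\delta_t\sim\mathrm{Bernoulli}(a_t/\sqrt D)$, and play $i$ if $\delta_t=1$. For each batch, form the matrix with rows $\sqrt{a_t}\,(x_t,g_i(x_t))$ and let $H$ be the orthogonal projector onto its column space. Compute
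$$Z_t=\delta_t\sqrt{D/a_t}\,\big(r_{t,i}-g_i(x_t)\big),\qquad \hat U=\sum_{s\ne t}H_{st}Z_sZ_t.$$
*Flag* arm $i$ if $\hat U\ge N\rho\tau/2$ in more than half of the batches.

**Probe$(A)$.** Run $N'=\lceil\ell^2Kd/\rho^2\rceil$ rounds. For each $i\in A$, keep a ridge estimate $\tilde\theta_i$ with Gram matrix $M_i=T^{-2}I+\sum_s x_sx_s^\top$, using the earlier *queries* of $i$ in this probe. In round $t$ put
$$\tilde f_{t,i}=\mathrm{clip}(x_t^\top\tilde\theta_i),\qquad \omega_{t,i}=\min\{1,2\sqrt\ell\,\|x_t\|_{M_i^{-1}}\}.$$
If some $i\in A$ has $\omega_{t,i}>\gamma_i(x_t)/3$, query (play) the one among them with the largest $\omega_{t,i}$. Return the *score*
$$\sum_t\max_{i\in A}\big(\tilde f_{t,i}-\omega_{t,i}-g_i(x_t)-\gamma_i(x_t)/3\big)_+ ,$$
where an empty maximum is zero.

**Algorithm 2: AUDIT$(g,\rho)$.**

1. If $\rho>1$, accept.
2. For $\pi=1,\frac12,\frac14,\dots$ while $\pi K\ge1$: draw $\lceil\ell\pi K\rceil$ arms uniformly with replacement, and run Screen$(i,\pi\rho)$ on each. Stop at the first level $\pi_0$ that produces a flag. If no level does, accept.
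3. For $\pi=\pi_0,2\pi_0,\dots,1$: put each arm in $A$ independently with probability $\pi$, and run Probe$(A)$. If the score is at most $N'\pi\rho$, accept and stop.
4. Otherwise reject.

A *base learner* is any procedure that plays $n$ rounds and then returns a predictor.

**Algorithm 3: GUARD.** The inputs are a base learner and a slack $\lambda\in[1,\sqrt T]$. Put $\rho_n=45\lambda\sqrt{\ell^3Kd/n}$ and $v\equiv1$. For $n=1,2,4,\dots$, run an epoch of $2n$ rounds:

1. Run a fresh copy of the base learner for $n$ rounds, and obtain $g^{(n)}$.
2. Run AUDIT$(g^{(n)},\rho_n)$, padded with greedy plays to $n$ rounds.
3. At the end of the epoch, set $v=\max_ig_i^{(n)}$.

Throughout the epoch, a *monitor* fires if the running sum of $v(x_t)-r_{t,i_t}$ over the epoch exceeds $n\rho_n$. If the monitor fires or the audit rejects, switch to the fallback permanently.

The predictor is frozen before the audited arms are drawn. An adversary who controls the surrogates therefore gains nothing from watching the audit.

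**Lemma 4.4 (Audit).** Let $g$ be any predictor, $n\le T$ and $\rho=\rho_n$. The audit takes at most $n$ rounds, and:

(a) if $\mathbb E_x(f^\star-\max_ig_i)_+>56\ell\rho$, it accepts with probability at most $T^{-4}$;

(b) if $\mathrm{err}(g)\le\rho/8$, it rejects with probability at most $T^{-4}$, and its expected regret over the $n$ rounds is $O\big(n\,\mathrm{err}(g)+\ell^{3/2}\sqrt{Kn}/\lambda\big)$.

Let $Q_n$ be the base learner's regret in epoch $n$ plus $n\,\mathrm{err}(g^{(n)})$. Rounds that are never played and predictors that are never produced contribute zero.

**Theorem 4.5 (Black-box robustness).** For every base learner and every way of generating graphs and surrogates, GUARD satisfies
$$\mathbb E[\mathrm{Reg}_T]=\widetilde O\Big(\min\Big\{\lambda\sqrt{KdT},\ \ B+\frac{\sqrt{KT}}\lambda\Big\}\Big),\qquad B=\max_n\sqrt{T/n}\ \mathbb E[Q_n].$$
The algorithm is not told $B$.

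**Corollary 4.6 (Best of both worlds).** GUARD with base learner TRUST and $\lambda=1$ runs in polynomial time and has expected regret $\widetilde O(\sqrt{KdT})$ for arbitrary surrogates. If Assumption 4.2 holds, its expected regret is also
$$\widetilde O\Big(\sqrt{\kappa dT}+\sqrt{KT}+\big(\varepsilon_1+\varepsilon_2\sqrt{\kappa d+K}\big)T\Big).$$
For fixed cliques of size $m+1$ and constant biases, this is $\widetilde O\big(\sqrt{KdT/(m+1)}+\sqrt{KT}\big)$.

**Corollary 4.7 (Offline routers).** Let $g$ be any fixed predictor, linear or not. With $\lambda=1$ and a base learner that plays greedily and returns $g$, GUARD has expected regret
$$\widetilde O\big(\min\{\sqrt{KdT},\ T\,\mathrm{err}(g)+\sqrt{KT}\}\big).$$

**Brief discussion of the rates.** Consider two or more fixed cliques, $\varepsilon_2=0$ and $T\ge Kd$. Corollary 4.6 then matches, up to logarithms, what a learner could achieve if it knew that Assumption 4.2 holds and knew $\varepsilon_1$. This follows from the standard multi-armed lower bound [20], used in three ways:

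- With $d$ orthogonal contexts and identical arms within each clique, it gives $\sqrt{\kappa dT}$.
- With $d$ orthogonal contexts, constant surrogates and gaps at most $\varepsilon_1$, it gives $\min\{\varepsilon_1T,\sqrt{KdT}\}$.
- With one context and constant surrogates, which unknown offsets permit, it gives $\sqrt{KT}$.

In this case of the model of [1], robustness to arbitrary surrogates costs only logarithmic factors.

## 5 Lower Bounds

The term $\sqrt{KT}$ is needed for robustness even when there are no offsets. Call surrogates *exact* if every round reveals $s_{t,j}=f_j(x_t)$ for all $j$. Call contexts *reactive* if their law may depend on past contexts, actions and rewards.

**Theorem 5.1.** There is an absolute constant $c>0$ with the following property. Let $d\ge2$ and $\sqrt{KdT}\le R\le T/(4000\sqrt d)$.

(a) Suppose an algorithm has expected regret at most $R$ on all instances satisfying Assumption 4.1, for all surrogates. Then on one such instance with exact surrogates, its expected regret is at least
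$$\frac{cKT\sqrt d}{R\sqrt{\ln T}}.$$

(b) Let $d\ge2K$, and suppose the bound $R$ also holds for reactive contexts. Then on an instance with reactive contexts and exact surrogates, the expected regret is at least $cKdT/R$.

With $R=\lambda\sqrt{KdT}$, part (a) gives $\widetilde\Omega(\sqrt{KT}/\lambda)$, which matches Theorem 4.5. Part (b) shows that Corollary 4.6 cannot be obtained by any method whose guarantees also hold for reactive contexts.

## 6 Conclusion and Limitations

With i.i.d. contexts and a linear model for each arm, surrogate rewards can be used without being trusted. The optimal overhead is the context-free bandit rate.

The true rewards must still be linear. Context sequences that are fixed in advance but not i.i.d. are not covered by our upper bound. We do not claim that the $\varepsilon_2$ term is optimal, or that $\kappa$ is the best parameter for every graph, although a better base learner can be inserted directly into Theorem 4.5. The constants and logarithmic factors are large, and we report no experiments.

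## References

[1] A. N. Sridhar, R. Singh, M. Mahdavi, V. Narayanan. Correlation-aware contextual bandits with surrogate rewards for LLM routing. arXiv:2607.09015, 2026.

[2] S. Mannor, O. Shamir. From bandits to experts: On the value of side-observations. NeurIPS, 2011.

[3] M. Zhang, Y. Zhang, O. Vrousgou, H. Luo, P. Mineiro. Practical contextual bandits with feedback graphs. NeurIPS, 2023.

[4] L. Wang, B. Li, H. Zhou, G. Giannakis, L. Varshney, Z. Zhao. Adversarial linear contextual bandits with graph-structured side observations. AAAI, 2021.

[5] A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.

[6] T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.

[7] W. C. Cheung, L. Lyu. Leveraging (biased) information: Multi-armed bandits with offline data. ICML, 2024.

[8] T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.

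[9] C.-Y. Wei, H. Luo, A. Agarwal. Taking a hint: How to leverage loss predictors in contextual bandits? COLT, 2020.

[10] S. Goldwasser, G. Rothblum, J. Shafer, A. Yehudayoff. Interactive proofs for verifying machine learning. ITCS, 2021.

[11] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.

[12] D. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. NeurIPS, 2019.

[13] V. Muthukumar, A. Krishnamurthy. Universal and data-adaptive algorithms for model selection in linear contextual bandits. ICML, 2022.

[14] D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[15] O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

[16] N. Cesa-Bianchi, C. Gentile, F. Orabona. Robust bounds for classification via selective sampling. ICML, 2009.

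[17] W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.

[18] Y. Ruan, J. Yang, Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. STOC, 2021.

[19] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.

[20] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[21] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

## Appendix A: The Technical Proofs

We treat TRUST in A.1, the audit in A.2, GUARD in A.3, and the lower bounds in A.4. Note that $e^{-\ell/4}\le(KdT)^{-10}$. We use two standard facts.

**(F1) Chernoff bound.** If $Y$ is a sum of independent variables in $[0,b]$, then each of the inequalities $Y\le2\mathbb EY+b\ell$ and $Y\ge\frac12\mathbb EY-b\ell$ fails with probability at most $e^{-\ell}$.

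**(F2) Elliptical potential** [21, Lemma 11]. For at most $T$ vectors in the unit ball of $\mathbb R^d$, with $M_s=T^{-2}I+\sum_{u<s}x_ux_u^\top$,
$$\sum_s\min\{1,\|x_s\|^2_{M_s^{-1}}\}\le2d\ln(1+T^3)\le d\ell/4 .$$

### A.1 The trusting algorithm

**High-level proof sketch.** Exchangeability bounds the average width under any policy. Halving the candidate set turns this into a bound on the largest width. The slack $\Delta_p$ gives eliminated arms a large predicted gap, which discounts their errors.

**Lemma A.1.** Let a block of $M$ rounds be played by a fixed randomized policy. For a fresh context $x$ and an arm $i$ drawn from that policy, $\mathbb E\,w_i(x)^2\le2\Lambda/M$.

*Proof.* Fix a group $C$ and an arm $j\in C$. Discard observations of $j$ at random, so that given $(x_t,i_t)$ one is kept with probability exactly $q\mathbf 1\{i_t\in C\}$. Let $y_t=z_t$ if it is kept and $y_t=0$ otherwise. The $y_t$ are i.i.d., their law is the same for all $j\in C$, and $V_j\succeq V:=\sum_{t\le M}y_ty_t^\top$.

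Let $y_{M+1}$ be an independent copy and put $\varphi=y_{M+1}^\top V^+y_{M+1}$, read as $\infty$ outside the range of $V$. Then $\varphi/(1+\varphi)$ is the leverage score of $y_{M+1}$ among all $M+1$ vectors. These scores are exchangeable and sum to at most $D$. Hence
$$\mathbb E\big[\mathbf 1\{i\in C\}\min\{1,z^\top V_i^+z\}\big]\le\frac1q\,\mathbb E\min\{1,\varphi\}\le\frac{2D}{q(M+1)} .$$
Summing over the groups gives at most $2\kappa D/M$.

Let $\pi_j$ be the probability of playing $j$, so that $m_j\sim\mathrm{Bin}(M,\pi_j)$. Then $\pi_j\mathbb E\min\{1,1/m_j\}\le2\pi_j\mathbb E\frac1{m_j+1}\le2/M$. Summing over $j$ gives $2K/M$. ∎

**Proof of Theorem 4.3.** If $n<\max\{\Lambda,4\ell^2\}$, the left side is at most $2n\le4\ell\sqrt{\Lambda n}$. Otherwise $\sigma\le\Delta_P<2\sigma$, $P+1\le\ell$ and $n_p\ge n\sigma/(4\ell\Delta_p)$.

*Widths.* An arm removed from $U(x)$ after a block has squared width at most twice the average over $U(x)$ in that block. In the last block $U(x)$ is a single arm. So $\max_{i\in S_p(x)}w_{p,i}(x)^2$ is at most twice the sum of the $\ell$ block averages. Applying Lemma A.1 to each block, conditionally on its past, gives
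$$\mathbb EW_p^2\le16\ell^2\Lambda/n_p\le64\ell^3\sigma\Delta_p. \tag{1}$$

*Excess error.* Define
$$X(x)=\max_{p\le P,\ i\in S_p(x)}\big(|\hat f_{p,i}(x)-f_i(x)|-W_p(x)\big)_+\le1 .$$
Fix $x,p,i$. Condition on the earlier phases and on the contexts, graphs and actions of phase $p$. No action in phase $p$ depends on that phase's rewards or surrogates, so these remain independent across rounds.

Write $w=w_{p,i}(x)$. If $w=1$, the error is at most $W_p(x)$. Otherwise the coefficients $c_t=z^\top V_i^+z_t$ satisfy $\sum c_tz_t=z$ and $\sum c_t^2+1/m_i=w^2$. Before clipping, the offset $b_i$ cancels, and the estimate has bias at most $2\varepsilon_1+\varepsilon_2(1+\sqrt{n_p}\,w)$. Its noise is sub-Gaussian with variance proxy
$$\sum_t\big(|c_t|+2\cdot\mathbf 1\{i_t=i\}/m_i\big)^2\le8w^2 .$$
So the noise exceeds $2\sqrt\ell\,w$ in absolute value with probability at most $2e^{-\ell/4}$. A union bound over $p$ and $i$, together with the first inequality of (1), gives
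$$(\mathbb EX^2)^{1/2}=\widetilde O\big(\varepsilon_1+\varepsilon_2\sqrt\Lambda+1/T\big). \tag{2}$$

*Regret.* Let $F_p=\max_{i\in S_p}f_i$, so $F_0=f^\star$. Every estimate on $S_p$ has error at most $W_p+X$. If the best arm of $S_p$ is eliminated, the arm with the largest estimate has mean at least $F_p-2X$. Thus $F_p\ge f^\star-2pX$, and every $i\in S_{p+1}$ satisfies
$$f^\star-f_i\le\Delta_p+4W_p+2\ell X .$$
This uses only the part of $X$ defined by phases up to $p$, which is independent of later contexts. Phase $p+1$ lasts at most $2n\sigma/\Delta_p$ rounds, counting step 3 as phase $P+1$. Phase 0 lasts at most $n\sigma$ rounds. By (1), $\mathbb EW_p\le8\ell^{3/2}\Delta_p$. Hence $\mathbb E\,\mathrm{Reg}_n=\widetilde O(n\sigma+n\mathbb EX)$.

*Prediction.* Put $Y=W_P+2\ell X$. We have $\max_jg_j\ge f^\star-W_P-(2P+1)X$. An arm eliminated in phase $p<P$ has $g_i\le f^\star+X-W_p-\Delta_p$, and so $\Gamma_i\ge W_p+\Delta_p-Y$.

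If $W_p\ge Y$, then $\Gamma_i\ge\Delta_p$ and $|e_i|\le2W_p$. If $W_p<Y$, or if $i\in S_P$, then $|e_i|\le2Y$. So for every $\varepsilon>0$,
$$\max_i\frac{e_i^2}{\Gamma_i+\varepsilon}\le4\sum_p\frac{W_p^2}{\Delta_p}+\frac{4Y^2}\varepsilon .$$
It follows that $\mathrm{err}(g)\le4\sum_p\mathbb E_xW_p^2/\Delta_p+2(\mathbb E_xY^2)^{1/2}$. Taking expectations and applying (1) and (2) finishes the proof. ∎

### A.2 The audit

**High-level proof sketch.** The screens show that, apart from a few arms of small total harm, every arm has small individual harm. A random sample of arms is then representative. The probe measures the largest harm among the sampled arms, so errors on the same contexts are counted once. The sample grows only while the measured harm justifies its cost.

Define
$$h_i=(e_i-\gamma_i)_+,\qquad u_i=\mathbb E_x[e_i^2/\gamma_i],\qquad\eta=\max_i(|e_i|-\Gamma_i/3)_+ .$$
Both $h_i$ and $\eta$ take values in $[0,1]$. Since $e_i-\gamma_i=f_i-\max_jg_j-\rho$ and $(e-\gamma)_+\le e^2/(4\gamma)$,
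$$(f^\star-\max_jg_j)_+\le\rho+\max_ih_i,\qquad\mathbb E_xh_i\le u_i/4. \tag{3}$$

**Lemma A.2.** We have
$$\mathbb E_x\eta\le2\,\mathrm{err}(g),\qquad |f^\star-\max_jg_j|\le\eta,\qquad f^\star-f_i\le\tfrac43\Gamma_i+2\eta .$$
If $\mathrm{err}(g)<\rho$, then $u_i\le\mathrm{err}(g)$ for all $i$.

*Proof.* For $\varepsilon>\mathrm{err}(g)$, the AM–GM inequality gives $|e_i|\le\frac{\Gamma_i+\varepsilon}3+\frac{3e_i^2}{4(\Gamma_i+\varepsilon)}$. So $\mathbb E_x\eta\le\varepsilon/3+3\varepsilon/4$. Applying $|e_i|\le\Gamma_i/3+\eta$ to the greedy arm and to the optimal arm gives the second claim. Applying it to arm $i$ then gives the third. For the last claim, use $\gamma_i\ge\Gamma_i+\varepsilon$ for $\varepsilon\in(\mathrm{err}(g),\rho]$. ∎

**Lemma A.3 (Screen).** If $u_i\ge\tau$, then Screen$(i,\tau)$ flags $i$ with probability at least $1-e^{-\ell/4}$. If $u_i\le\tau/4$, it flags $i$ with probability at most $e^{-\ell/4}$.

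*Proof.* Condition on the contexts of one batch. The $Z_t$ are independent, with means $y_t=\sqrt{a_t}\,e_i(x_t)\in[-1,1]$ and variances at most $2\sqrt D$. Since $e_i(x)=(x,g_i(x))^\top(\theta_i,-1)$, we have $Hy=y$. Also $\operatorname{tr}H=\|H\|_F^2\le D$. With $S=\|y\|^2$, the conditional mean of $\hat U$ is
$$S-\sum_tH_{tt}y_t^2\in[S-D,S].$$
With $\xi=Z-y$, the deviation of $\hat U$ from this mean is
$$2\sum_t(1-H_{tt})y_t\xi_t+\sum_{s\ne t}H_{st}\xi_s\xi_t .$$
The two sums are uncorrelated, so the conditional variance is at most $8\sqrt D\,S+8D^2$.

Over the contexts, $S$ has mean $\mu=N\rho u_i$ and variance at most $\mu$. Therefore $\mathbb E(\hat U-\mu)^2\le10D(\mu+D)$. Since $N\rho\tau\ge500D$, Chebyshev's inequality shows that in either case a batch falls on the wrong side of $N\rho\tau/2$ with probability less than $0.1$. By Hoeffding's inequality, the vote errs with probability at most $e^{-0.32\ell}$. ∎

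**Lemma A.4 (Probe).** The widths $\omega_{t,i}$ of the queried arms sum to at most $3|A|d\ell^2/\rho$. Each inequality $|\tilde f_{t,i}-f_i(x_t)|\le\omega_{t,i}$ fails with probability at most $2e^{-\ell/2}$. If all of them hold, then
$$\sum_t\max_{i\in A}h_i(x_t)-\frac{6|A|d\ell^2}\rho\ \le\ \text{score}\ \le\ \sum_t\eta(x_t).$$

*Proof.* By (F2), the squared widths at the queries of one arm sum to at most $d\ell^2$. Each of these widths exceeds $\rho/3$, which gives the first claim.

The queries are determined by $A$ and the contexts. Conditionally on these, the noise in $x_t^\top\tilde\theta_i$ is sub-Gaussian with variance proxy $\|x_t\|^2_{M_i^{-1}}$. The ridge bias is at most $\|x_t\|_{M_i^{-1}}$, because $\|\theta_i\|\le T$. This gives the second claim.

Let $\hat h$ be the term of arm $i$ in round $t$ of the score. Then $\hat h\le(e_i-\gamma_i/3)_+\le\eta$. Also $e_i\le\hat h+\gamma_i/3+2\omega_{t,i}$, so
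$$h_i\le\hat h+2\omega_{t,i}\mathbf 1\{\omega_{t,i}>\gamma_i/3\}.$$
The maximum of the last term over $A$ is twice the width of the queried arm, or zero if there is no query. Summing over $t$ proves the third claim. ∎

**Proof of Lemma 4.4.** If $\rho>1$, part (a) is vacuous and part (b) follows from Lemma A.2. Assume $\rho\le1$.

*Time.* There are at most $\ell$ levels. Level $\pi$ runs at most $2\ell\pi K$ screens, each of at most $1001\ell d/(\pi\rho^2)$ rounds. Adding the probes, the total is at most $2004\ell^3Kd/\rho^2\le n/\lambda^2$.

*A good event.* If at least $1/\pi$ arms have $u_i\ge\pi\rho$, then level $\pi$ of step 2 misses all of them with probability at most $e^{-\ell}$. We work on the event that no such miss occurs and that the conclusions of Lemmas A.3 and A.4 and the uses of (F1) below all hold. These are at most $3KT$ statements, each failing with probability at most $2e^{-\ell/4}$. So the event fails with probability at most $T^{-4}$. At every level, $N'\pi\rho\ge\ell^2$.

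*Part (a).* Sort the arms so that $u_{(1)}\ge u_{(2)}\ge\cdots$. If level $2^{-k}$ produces no flag, then $u_{(2^k)}<\rho2^{-k}$. The values $u_i$ of ranks $2^k,\dots,2^{k+1}-1$ then sum to at most $\rho$. If no level produces a flag, this gives $\sum_iu_i\le\ell\rho$, and (3) gives $\mathbb E_x(f^\star-\max_jg_j)_+\le56\ell\rho$.

Otherwise, call an arm *heavy* if its rank is below $1/\pi_0$, and *light* if not. The heavy arms have $\sum u_i\le\ell\rho$. If $\pi_0<1$, each light arm has $u_i<2\pi_0\rho$. Put
$$\alpha_i=\mathbb E_x\big[h_i\,\mathbf 1\{i=\arg\max_jh_j\}\big]\le u_i/4,\qquad F=\sum_{i\text{ light}}\alpha_i .$$
Then $\mathbb E_x\max_ih_i\le\ell\rho/4+F$, and $\mathbb E_x\max_{i\in A}h_i\ge\sum_{i\in A}\alpha_i$ for every set $A$.

Suppose step 3 accepts at level $\pi\ge\pi_0$. Then
$$\sum_{i\in A}\alpha_i\ge\pi F/2-\ell\pi\rho .$$
For $\pi=1$ this is trivial. For $\pi<1$ it is (F1), since every light arm has $\alpha_i\le\pi\rho$. Also by (F1), $|A|\le2\pi K+\ell\le2\ell\pi K$. Applying (F1) to the probe's contexts, and then Lemma A.4,
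$$\frac{N'}2\sum_{i\in A}\alpha_i-\ell\le\sum_t\max_{i\in A}h_i(x_t)\le(1+12\ell)N'\pi\rho .$$
Hence $\sum_{i\in A}\alpha_i\le26\ell\pi\rho$ and $F\le54\ell\rho$. By (3), acceptance again implies $\mathbb E_x(f^\star-\max_jg_j)_+\le56\ell\rho$.

*Part (b).* Let $\varepsilon=\mathrm{err}(g)\le\rho/8$. Every $u_i$ is at most $\varepsilon$, so a flag implies $\pi_0\rho<4\varepsilon$. By Lemmas A.2 and A.4 and (F1), each score is at most $4N'\varepsilon+\ell$. Step 3 therefore accepts as soon as $\pi\rho\ge8\varepsilon$, which happens by $\pi=1$. In particular, only levels with $\pi\rho\le16\varepsilon$ are probed.

By Lemma A.2, the expected regret is at most $4n\varepsilon+\frac43\mathbb E\sum_t\Gamma_{i_t}(x_t)$. The contributions to this sum are as follows.

- Greedy plays contribute nothing.
- A screening round contributes at most $\rho/\sqrt D$ in expectation. All screens together contribute at most $n\rho/(\lambda^2\sqrt d)=45\ell^{3/2}\sqrt{Kn}/\lambda$.
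- A query has $\Gamma_i\le3\omega_{t,i}$. So the probe at level $\pi$ contributes at most $9\pi Kd\ell^2/\rho\le9N'\pi\rho$ in expectation. The levels with $\pi\rho\le16\varepsilon$ contribute $O(n\varepsilon)$ in total.
- Failure of the good event contributes at most $T^{-3}$, which is absorbed because $\lambda\le\sqrt T$. ∎

### A.3 The wrapper

**High-level proof sketch.** The previous audit shows that $v$ is nearly an upper bound on $f^\star$. The monitor shows that the rewards nearly reach $v$. Together they cap the regret. When the base learner is good, Markov's inequality makes a switch unlikely enough to pay for the fallback.

**Proof of Theorem 4.5.** Every epoch that starts has $n\le T$. Let $J_n$ be the regret in epoch $n$ before any switch. Write $\xi_t=r_{t,i_t}-f_{i_t}(x_t)$, which is a sub-Gaussian martingale difference sequence whatever the surrogates are. With probability $1-O(T^{-3})$, the following hold in every epoch that is reached:

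1. $\mathbb E_x(f^\star-v)_+\le56\sqrt2\,\ell\rho_n$, by Lemma 4.4(a) for the previous epoch, or trivially if $n=1$.
2. The sum of $(f^\star-v)_+(x_t)$ over the epoch is at most $4n\,\mathbb E_x(f^\star-v)_++\ell$, by (F1).
3. All partial sums of $\xi_t$ within the epoch have absolute value at most $n\rho_n/2$, by Azuma's maximal inequality.

*Robustness.* We have
$$f^\star(x_t)-f_{i_t}(x_t)=(f^\star-v)(x_t)+\big(v(x_t)-r_{t,i_t}\big)+\xi_t. \tag{4}$$
Sum (4) over all but the last round played in the epoch. The monitor has not fired in these rounds, and the last round costs at most 1. So on the event above, $J_n=O(\ell n\rho_n)$. Since $n\rho_n=\sqrt{n/T}\,T\rho_T$, we get $\sum_nJ_n=O(\ell T\rho_T)$. Given a switch, the fallback adds $\widetilde O(\sqrt{KdT})$ in expectation. As $T\rho_T=45\lambda\ell^{3/2}\sqrt{KdT}$, the first bound follows.

*Acceleration.* Call epoch $n$ *inaccurate* if it produces a predictor with $\mathrm{err}(g^{(n)})>\rho_n/8$. Call it *troubled* if it is inaccurate or causes a switch. Let $J'_n$ be $J_n$ with the audit's regret omitted when the epoch is inaccurate. Put $c_n=\ell^{3/2}\sqrt{Kn}/\lambda$. Interrupting an audit only lowers its regret, so Lemma 4.4(b) gives
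$$\mathbb EJ'_n=O(\mathbb EQ_n+c_n).$$
If no epoch is troubled, the total regret is $\sum_nJ_n'$. Otherwise we use the bounds from the robustness step. Thus
$$\mathbb E\,\mathrm{Reg}_T\le\sum_n\mathbb EJ'_n+\Pr(\text{some epoch is troubled})\cdot\min\{T,\widetilde O(T\rho_T)\}+O(1). \tag{5}$$

An epoch can be troubled in three ways.

- It is inaccurate. By Markov's inequality, this has probability at most $8\mathbb EQ_n/(n\rho_n)$.
- It is not inaccurate, but the audit rejects. This has probability at most $T^{-4}$.
- It is not inaccurate, but the monitor fires. Under item 3 this is impossible for $n=1$, because $\rho_1>4$. For $n>1$, item 3 and (4) give $J'_n+\sum_t(v-f^\star)_+(x_t)\ge n\rho_n/2$. By Lemma A.2, the last sum has expectation at most $8\mathbb EQ_{n/2}$, so Markov's inequality applies again.

Apart from events of total probability $O(T^{-3})$, epoch $n$ is therefore troubled with probability
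$$O\Big(\frac{\mathbb EQ_n+\mathbb EQ_{n/2}+c_n}{n\rho_n}\Big)=O\Big(\frac{B+c_T}{T\rho_T}\Big),$$
where $Q_{1/2}=0$. There are at most $\ell$ epochs, so (5) is $\widetilde O(B+c_T)$. ∎

**Deriving the corollaries.** Under Assumption 4.2, each epoch runs TRUST on fresh rounds, and an interruption only lowers $Q_n$. Theorem 4.3 therefore gives $B=\widetilde O(\sqrt{\Lambda T}+(\varepsilon_1+\varepsilon_2\sqrt\Lambda)T)$, which proves Corollary 4.6. For a fixed predictor, Lemma A.2 gives $\mathbb EQ_n\le5n\,\mathrm{err}(g)$. So $B\le5T\,\mathrm{err}(g)$, which proves Corollary 4.7.

### A.4 The lower bounds

**High-level proof sketch.** We perturb one slightly inferior arm in a random direction and leave the surrogates unchanged. A robust learner must play that arm often enough to notice. With i.i.d. contexts this takes about $\sqrt d/\Delta^2$ plays, where $\Delta$ is the gap. Reactive contexts can raise the number to about $d/\Delta^2$.

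**Proof of Theorem 5.1.** Put $k=d-1$ and $\Delta=40R/T$, so that $\Delta^2d\le10^{-4}$. Contexts have the form $x_t=(1,u_t/\sqrt k)/\sqrt2$, where $u_t\in\mathbb R^k$ and $\|u_t\|^2=k$. The reward noise is standard Gaussian.

Under the null law $\mathbb P_0$, arm 1 has mean $\frac12$ and all other arms have mean $\frac12-\Delta$. In every instance below the surrogates report these constants, so they are exact under $\mathbb P_0$.

For $i\ge2$, the law $\mathbb P_i$ adds $u_t^\top\vartheta$ to the mean of arm $i$, where $\vartheta\sim N(0,\beta I)$ and $\beta=16\Delta^2/k$. Call $\vartheta$ *legal* if $\sqrt k\|\vartheta\|\le\frac14$. A legal $\vartheta$ gives means in $[0,1]$ and $\|\theta_i\|\le1$. By Markov's inequality, $\vartheta$ is illegal with probability at most $256\Delta^2k\le0.03$.

Sum over the plays of $i$ before round $t$ to define
$$V_t=\sum_s u_su_s^\top,\qquad S_t=\sum_s\big(r_{s,i}-\tfrac12+\Delta\big)u_s .$$
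Under $\mathbb P_i$, the posterior of $\vartheta$ is Gaussian, with covariance $C_t=(\beta^{-1}I+V_t)^{-1}$ and mean $\mu_{t,i}=C_tS_t$.

The two parts differ in the contexts and in a threshold $n$.

- In (a), $u_t$ is uniform on $\{\pm1\}^k$. Put $L=2\ln(4T)$ and $n=\lfloor10^{-3}\sqrt{k/L}/\Delta^2\rfloor$.
- In (b), $u_t$ is uniform on the sphere of radius $\sqrt k$ in the orthogonal complement of $\mu_{t,2},\dots,\mu_{t,K}$. This subspace has dimension at least $k/2$, and the rule is the same in all instances. Put $n=\lfloor10^{-3}k/\Delta^2\rfloor$.

In both parts $n\le T/20$, because $R^2\ge KdT$. Let $N_i$ be the total number of plays of $i$.

*Step 1: $\mathbb P_i(N_i>n)>0.1$.* We claim that for every $t$,
$$\mathbb P_i\big(u_t^\top\vartheta\ge2\Delta\ \text{ or }\ N_i>n\big)\ge0.23. \tag{6}$$
In (a) this holds because $u_t^\top\vartheta\sim N(0,16\Delta^2)$.

In (b), condition on a past with at most $n$ plays of $i$. Then $\mathbb E\,u_t^\top V_tu_t\le2\operatorname{tr}V_t\le0.032k/\beta$. So with probability at least $0.968$ we have $u_t^\top V_tu_t\le k/\beta$. In that case Cauchy–Schwarz gives
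$$u_t^\top C_tu_t\ge\frac{k^2}{k/\beta+u_t^\top V_tu_t}\ge8\Delta^2 .$$
The posterior mean of $u_t^\top\vartheta$ is zero, so $u_t^\top\vartheta\ge2\Delta$ with conditional probability at least $0.239$. This proves (6).

Suppose $\mathbb P_i(N_i>n)\le0.1$. By (6), for each $t$ there is probability at least $0.1$ that $\vartheta$ is legal, $N_i\le n$ and $u_t^\top\vartheta\ge2\Delta$. Such a round costs at least $\Delta$ unless $i$ is played. Averaging the regret over legal $\vartheta$ gives $R\ge\Delta(0.1T-n)\ge2R$, a contradiction.

*Step 2: change of measure.* Stop the process just before the reward of the $(n+1)$-st play of $i$ is revealed. The stopped history determines whether $N_i>n$. For $y\ge0$ we have $\mathrm{KL}\big(N(0,1)\,\|\,N(a,1+y)\big)\le a^2/2+y^2/4$. Since $u_t^\top C_tu_t\le16\Delta^2$, the chain rule bounds the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ of the stopped histories by
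$$\frac12\,\mathbb E_0\sum_{t:\,i_t=i}(u_t^\top\mu_{t,i})^2+64n\Delta^4 ,$$
where the sum covers at most the first $n$ plays. The second term is below $10^{-5}$. The first term vanishes in (b), and also when $n=0$.

In (a) with $n\ge1$, the stopped process $S_t$ is a martingale under $\mathbb P_0$, with second moment at most $nk$. Since $\|\mu_{t,i}\|\le\beta\|S_t\|$, Doob's inequality gives $\mathbb E_0\max_t\|\mu_{t,i}\|^2\le4\beta^2nk$. For a fixed vector $\mu$, Hoeffding's inequality gives
$$\mathbb E\big((u_t^\top\mu)^2-L\|\mu\|^2\big)_+\le4e^{-L/2}\|\mu\|^2=\|\mu\|^2/T .$$
As $u_t$ is independent of the past, the first term is at most
$$\tfrac12(nL+1)\cdot4\beta^2nk\le1024\,n^2L\Delta^4/k<0.002 .$$

In both parts the divergence is below $0.005$. Pinsker's inequality and Step 1 give $\mathbb P_0(N_i>n)\ge0.05$ for every $i\ge2$. The expected regret under $\mathbb P_0$ is therefore at least $0.05(K-1)\Delta(n+1)$. Substituting $n$ and $\Delta$ proves (a) and (b). ∎
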